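\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}[Th]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}

\title{A short proof of logarithmic regret\\ for steering with Brownian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper revisits the ergodic bounded velocity follower problem with unknown drift bounds, for which Ankirchner, Kallsen, Christensen, Le Borne and Perko found a learning algorithm with logarithmic expected regret. We give a short, self-contained proof of their theorem. It\^o's formula for one explicit piecewise cubic function bounds the cost, and It\^o's formula for its derivative bounds the estimation error. The only other ingredient is an elementary fourth moment bound. No ergodic theory is needed.
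\end{abstract}
\noindent
{\small\textit{2020 MSC:} Primary 93E35; secondary 93E20, 60H30, 68Q32\\
\textit{key words:} adaptive control, bounded velocity follower problem, Brownian motion with broken drift, relative value function, logarithmic regret}

\section{Introduction}

A controller who does not know the parameters of a system has to estimate them from the path that is being controlled. The price of this ignorance is measured by the regret, the expected excess cost over a controller who knows the model. For ergodic problems, a natural way to bound the regret is to compare each policy in use with its stationary regime. One must then quantify how fast the system settles down after every update, starting from a random state and under a random policy.

This step takes up much of the analysis of \citet{AKCLP}, who prove a logarithmic regret bound for steering a Brownian motion. The purpose of the present paper is to show that their theorem can be proved without it.

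\subsection{Problem formulation}

Let $W$ be a standard Brownian motion with augmented filtration $(\cF_t)$, and let $\theta_0<0<\theta_1$. In the bounded velocity follower problem of \citet{BSW}, one picks a drift in $[\theta_0,\theta_1]$ so as to keep the state $X$ near the origin, at running cost $X_t^2$. All controls considered here switch between the two extreme drifts at a threshold. That is,
\begin{equation}\label{sde}
dX_t=b_{z_t}(X_t)\,dt+dW_t,\quad X_0=x\in\R,\qquad\text{where}\quad
b_z(y):=\begin{cases}\theta_0,&y>z,\\ \theta_1,&y\le z,\end{cases}
\end{equation}
and the threshold $(z_t)$ is adapted and constant between deterministic update times. For the long-run average cost, the best choice is the constant threshold $\delta$, with average cost $\eta$, where
\[
\delta:=\frac1{2\theta_0}+\frac1{2\theta_1},\qquad \eta:=\frac1{4\theta_0^2}+\frac1{4\theta_1^2},
\]
see \citet[Theorem 2.1]{AKCLP}. This fact explains the following definition, but our proofs do not use it. With $X^*$ the solution of \eqref{sde} for $z_t\equiv\delta$, the regret of a strategy is
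\[
R(T):=\E\int_0^T\big(X_t^2-(X_t^*)^2\big)\,dt.
\]
The learner observes $X$, knows neither $\theta_0$ nor $\theta_1$, and wants $R$ to grow slowly.

\subsection{Structure of the paper and main contributions}

Section \ref{sec:ergodic} introduces a piecewise cubic function $v$. Section \ref{sec:learning} states the two algorithms of \citet{AKCLP} and their regret rates, the main one being the logarithmic rate of Theorem \ref{thm:apac}. Section \ref{sec:properties} contains a moment bound and an estimate for one interval between updates. Section \ref{sec:proofs} sums this estimate over the intervals.

The algorithms and rates are theirs, and our contribution is the proof. It rests on two observations. First, while the threshold equals $z$, the shifted state $Z=X-z+\delta$ follows the \emph{optimal} dynamics, however poor the guess $z$ is. So the single function $v$, which belongs to the optimal control, handles every threshold: it expresses $\int(Z_t^2-\eta)\,dt$ as a martingale increment plus boundary terms. Second, the error of the next estimate is, up to sign and before clipping, the time average of $Z$. Since the derivative of the quadratic cost is linear, $v'$ does for $\int Z_t\,dt$ what $v$ does for the cost.

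\subsection{Related literature}

Regret bounds in continuous time are available for several classes of problems, see \citet{BGHZ} for episodic linear-quadratic control and \citet{CS} for impulse control. The only earlier proof of Theorem \ref{thm:apac} that we know is the original one. It computes the stationary law, derives exponential moments from $r$-harmonic functions, and obtains convergence rates from moment bounds for a coupling time. After each update it restarts the process at a first passage time, whose cost is evaluated separately. \citet{PYY} prove a logarithmic rate for a reflection control problem through a similar decomposition, using exponential convergence to stationarity. The proof below needs none of these steps.

We do keep several ideas of \citet{AKCLP}. The function $v$ is their solution of the Hamilton--Jacobi--Bellman (HJB) equation in other coordinates; they use it only to verify optimality. Translation invariance appears in their Lemma 4.7. They bound the estimation error with It\^o's formula and a separately solved Poisson equation (Proposition 4.8), and our Lemma \ref{lem:moments} is a direct form of their comparison with reflected Brownian motions.

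The general techniques are classical. Turning costs into martingales by means of the optimality equation goes back, in adaptive control, to \citet{Mandl}, and paying one boundary term per episode is familiar from \citet{JOA}. For the Poisson equation as a tool for time averages see \citet{Bha}, and for derivatives of relative value functions in another context see \citet{DM}. The time reversal in Lemma \ref{lem:moments} is the queueing argument of \citet{Loynes}.

\section{The ergodic problem and its relative value function}\label{sec:ergodic}

Let $Lf:=b_0f'+\frac12f''$ be the generator for the threshold $0$, and define
\[
v(y):=\frac{y^3}{3b_0(y)}+\frac{y^2}{2\theta_0\theta_1},\qquad y\in\R.
\]
Up to an additive constant, $-v(\,\cdot-\delta)$ is the HJB solution mentioned above. We need only the following properties.

\begin{Lemma}\label{lem:v}
The function $v$ is $C^2$, and $v''$ is Lipschitz with almost everywhere derivative $v''':=2/b_0$. Each of $|v|$, $(v')^2$ and $(v'')^2$ is bounded by a constant multiple of $1+y^4$, and
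\begin{equation}\label{poisson}
Lv(y)=(y+\delta)^2-\eta,\qquad L(v')(y)=2(y+\delta).
\end{equation}
\end{Lemma}

\begin{proof}
On either half-line $\theta:=b_0(y)$ is constant, and
\[
v'(y)=\frac{y^2}{\theta}+\frac{y}{\theta_0\theta_1},\qquad v''(y)=\frac{2y}{\theta}+\frac1{\theta_0\theta_1}.
\]
The one-sided values of $v$, $v'$ and $v''$ agree at $0$, so the regularity and growth claims follow. For both values of $\theta$ we have $\frac1\theta+\frac{\theta}{\theta_0\theta_1}=2\delta$. Hence $L(v')(y)=2y+2\delta$ and $Lv(y)=y^2+2\delta y+\frac1{2\theta_0\theta_1}$. Finally, $\frac1{2\theta_0\theta_1}=\delta^2-\eta$.
\end{proof}

\section{Learning the optimal threshold}\label{sec:learning}

Both algorithms of \citet{AKCLP} correct the current threshold by subtracting the average observed position. The first one does so once.

\medskip\noindent
\textbf{Algorithm (Explore-first($\tau$))}
\begin{enumerate}
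\item On $[0,\tau)$, use $z_t=0$.
\item On $[\tau,\infty)$, use $z_t=\hat\delta:=-\frac1\tau\int_0^\tau X_r\,dr$.
\end{enumerate}

\begin{Th}[\citealp{AKCLP}, Theorem 3.1]\label{thm:ef}
Let $x=0$. For every $T>0$, explore-first with $\tau=\sqrt T$ has regret
\[
R(T)\le C(1+\sqrt T),
\]
where $C$ depends only on $\theta_0$ and $\theta_1$.
\end{Th}

The second algorithm repeats the correction on intervals of doubling length. Put $\tau_0:=0$, $\tau_k:=2^k$ for $k\ge1$, and $\Delta_k:=\tau_{k+1}-\tau_k$. Note that $\Delta_0=2$ and $2\le\Delta_{k+1}\le2\Delta_k$.

\medskip\noindent
\textbf{Algorithm (Adaptive Position Averaging with Clipping, APAC)}

\smallskip\noindent
Fix $K\ge0$, let $\hat\delta_0:=0$, and repeat for $k=0,1,2,\dots$:
\begin{enumerate}
\item On $[\tau_k,\tau_{k+1})$, use $z_t=\hat\delta_k$.
\item Let $\hat\delta_{k+1}$ be the point of $[-K,K]$ nearest to $\hat\delta_k-\frac1{\Delta_k}\int_{\tau_k}^{\tau_{k+1}}X_r\,dr$.
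\end{enumerate}

\begin{Th}[\citealp{AKCLP}, Theorem 3.2]\label{thm:apac}
Let $K\ge|\delta|$ and $x\in\R$. For every $T\ge1$, APAC has regret
\[
R(T)\le C(1+\log T),
\]
where $C$ depends only on $\theta_0$, $\theta_1$ and $\max(K,|x|)$.
\end{Th}

Both theorems are proved in Section \ref{sec:proofs}. For a start at the origin, or anywhere in $[-K,K]$, the constant in Theorem \ref{thm:apac} depends on $\theta_0$, $\theta_1$ and $K$ alone. The original statement leaves the initial state implicit. Remark \ref{rem:x} shows that no constant can serve for all $x\in\R$ at once.

\section{Properties of Brownian motion with a moving threshold}\label{sec:properties}

Besides Doob's maximal inequality and the It\^o isometry, we use two textbook facts.
\begin{itemize}
\item For bounded measurable $b$, the equation $dY_t=b(Y_t)\,dt+dW_t$ has a unique strong solution for every initial value independent of the driving noise \citep[Proposition 5.5.17]{KS}. Applied to $Y=X-z$ and $b=b_0$ on one interval after another, this defines the solution of \eqref{sde}.
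\item It\^o's formula holds for $f(Y)$ whenever $Y$ is a continuous semimartingale and $f\in C^1(\R)$ has a locally absolutely continuous derivative. Any Borel version of $f''$ may be used \citep[Theorem 3.7.1 and Problem 3.7.3]{KS}.
\end{itemize}

We begin with a moment bound that is uniform in time. Throughout this section, $X$ solves \eqref{sde}.

\begin{Lemma}\label{lem:moments}
Let $t\ge0$, and let $M\ge|x|$ be a random variable such that $|z_s|\le M$ for all $s<t$. Then $\E[X_t^4]\le 8\,\E[M^4]+C$, where $C$ depends only on $\theta_0$ and $\theta_1$.
\end{Lemma}

\begin{proof}
On a path with $X_t>M$, let $s$ be the last time before $t$ at which $X_s=M$. The drift equals $\theta_0$ on $(s,t)$, so
\[
X_t-M=W_t-W_s+\theta_0(t-s)\le\max_{0\le r\le t}(B_r+\theta_0r),
\]
where $B_r:=W_t-W_{t-r}$ is a Brownian motion on $[0,t]$. Doob's inequality for the martingale $\exp(-2\theta_0(B_r+\theta_0r))$ gives $\P(X_t>M+a)\le e^{-2|\theta_0|a}$ for $a>0$. Symmetrically, $\P(X_t<-M-a)\le e^{-2\theta_1a}$. Thus the fourth moment of $(|X_t|-M)^+$ is bounded in terms of $\theta_0$ and $\theta_1$, and the claim follows from $|X_t|\le M+(|X_t|-M)^+$.
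\end{proof}

The next result treats one interval on which the threshold does not move.

\begin{Prop}\label{prop:block}
Let $0\le s\le t$ and $\ell\ge\max(1,t-s)$ be real numbers. Suppose that the threshold equals an $\cF_s$-measurable random variable $z$ on $[s,t)$, and that $\E[z^4]\le m$ and $\E[X_r^4]\le m$ for all $r\in[s,t]$ and some $m<\infty$. Put $Z_r:=X_r-z+\delta$. Then
\begin{align}
\Big|\E\int_s^t(Z_r^2-\eta)\,dr\Big|&\le C,\label{a}\\
\E\Big[\Big(\int_s^tZ_r\,dr\Big)^2\Big]&\le C\ell,\label{b}\\
\E\int_s^t(X_r^2-\eta)\,dr&\le C+2\ell\,\E[(z-\delta)^2],\label{c}
\end{align}
where $C$ depends only on $\theta_0$, $\theta_1$ and $m$.
\end{Prop}

\begin{proof}
On $[s,t]$ the process $Y:=X-z$ satisfies $dY_r=b_0(Y_r)\,dr+dW_r$ and $\E[Y_r^4]\le16m$. By \eqref{poisson}, It\^o's formula for $v$ and for $v'$ reads
\begin{align*}
\int_s^t(Z_r^2-\eta)\,dr&=v(Y_t)-v(Y_s)-\int_s^tv'(Y_r)\,dW_r,\\
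2\int_s^tZ_r\,dr&=v'(Y_t)-v'(Y_s)-\int_s^tv''(Y_r)\,dW_r.
\end{align*}
By Lemma \ref{lem:v}, the expectations of $|v(Y_r)|$, $v'(Y_r)^2$ and $v''(Y_r)^2$ are bounded on $[s,t]$ by a constant $c=c(\theta_0,\theta_1,m)$. The first stochastic integral therefore has mean zero, which gives \eqref{a}. By the It\^o isometry, the right-hand side of the second line has second moment at most $3c(2+t-s)\le9c\ell$, which gives \eqref{b}.

Finally, write $\varepsilon:=z-\delta$ and $S:=\int_s^tZ_r\,dr$. Since $X=Z+\varepsilon$,
\begin{equation}\label{square}
\int_s^t(X_r^2-\eta)\,dr=\int_s^t(Z_r^2-\eta)\,dr+2\varepsilon S+(t-s)\varepsilon^2.
\end{equation}
Now \eqref{c} follows from $2\varepsilon S\le\ell\varepsilon^2+S^2/\ell$ together with \eqref{a} and \eqref{b}.
\end{proof}

\section{Proof of the regret bounds}\label{sec:proofs}

Below, $C$ may change from line to line and depends only on the quantities allowed in the theorem being proved. For the benchmark $X^*$ we have $z=\delta$ and $Z=X^*$. Lemma \ref{lem:moments} with $M=\max(|\delta|,|x|)$ lets us apply \eqref{a} on $[0,T]$, so for either algorithm
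\begin{equation}\label{bench}
R(T)\le C+\E\int_0^T(X_t^2-\eta)\,dt.
\end{equation}
The following two proofs are independent of each other.

\subsection{Proof of Theorem \ref{thm:ef}}

\begin{proof}
Lemma \ref{lem:moments} with $M=0$ gives $\E[X_t^4]\le C$ for $t\le\tau$. This settles the case $T<1$, in which $T<\tau$. Let $T\ge1$, so that $1\le\tau\le T$. Jensen's inequality gives $\E[\hat\delta^4]\le C$, and then Lemma \ref{lem:moments} with $M=|\hat\delta|$ gives $\E[X_t^4]\le C$ for all $t$. Hence Proposition \ref{prop:block} applies on $[0,\tau]$ with $\ell=\tau$ and on $[\tau,T]$ with $\ell=T$.

Since $\hat\delta-\delta=-\frac1\tau\int_0^\tau(X_r+\delta)\,dr$, estimate \eqref{b} yields $\E[(\hat\delta-\delta)^2]\le C/\tau$. By \eqref{bench} and \eqref{c},
\[
R(T)\le C+2\tau\delta^2+CT/\tau\le C(1+\sqrt T).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:apac}}

\begin{proof}
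All thresholds lie in $[-K,K]$. By Lemma \ref{lem:moments} with $M=\max(K,|x|)$, Proposition \ref{prop:block} applies on every initial segment of $[\tau_k,\tau_{k+1}]$, with $\ell=\Delta_k$ and a constant independent of $k$.

Because $\delta\in[-K,K]$, clipping does not increase the distance to $\delta$. Thus
\[
|\hat\delta_{k+1}-\delta|\le\frac1{\Delta_k}\Big|\int_{\tau_k}^{\tau_{k+1}}(X_r-\hat\delta_k+\delta)\,dr\Big|,
\]
and \eqref{b} gives $\E[(\hat\delta_{k+1}-\delta)^2]\le C/\Delta_k\le2C/\Delta_{k+1}$. Also $\Delta_0(\hat\delta_0-\delta)^2=2\delta^2$. So by \eqref{c}, for every $k\ge0$ with $\tau_k<T$,
\[
\E\int_{\tau_k}^{\tau_{k+1}\wedge T}(X_t^2-\eta)\,dt\le C+2\Delta_k\,\E[(\hat\delta_k-\delta)^2]\le C.
\]
There are at most $1+\log_2T$ such $k$. Summing over them and using \eqref{bench} gives $R(T)\le C(1+\log T)$.
\end{proof}

We close with a remark on the statement, which plays no part in the proofs above.

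\begin{Remark}\label{rem:x}
The constant in Theorem \ref{thm:apac} cannot be uniform in $x\in\R$. Take $\theta_1=-\theta_0=K=1$, so that $\delta=0$, and let $T=2^{n+1}\ge16$ and $x=3T/4$. Both $X$ and $X^*$ equal $x-t+W_t$ up to the time $\rho$ at which this process first hits $1$. The event
\[
A:=\{|W_t|\le T/8\text{ for all }t\le\rho\wedge T\}\in\cF_\rho
\]
has probability tending to $1$ as $n\to\infty$. On $A$ we have $T/2<\rho\le7T/8$, and $X_t\ge2$ for $t\le T/2$. Hence $\hat\delta_n=-1$ on $A$, and this is the threshold used on $[\rho,T)$.

Now condition on $\cF_\rho$ and restart both processes from $1$. On $A$, identity \eqref{square} with $\varepsilon=-1$, together with \eqref{a} and \eqref{b}, shows that the conditional regret is at least $T/8-c\sqrt T$, with $c$ an absolute constant. Off $A$ it is at least $-cT$, by Lemma \ref{lem:moments} for the restarted $X^*$. Therefore $\liminf_{n\to\infty}R(T)/T\ge1/8$ along these pairs $(x,T)$.
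\end{Remark}

\end{document}
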